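# Limit Theorems for U-processes of Random Degree

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A kernel of infinite degree often reads its arguments one at a time and then stops. We study U-processes in which each kernel $g_t$ has its own stopping time $\tau_t$, which serves as its degree and may have infinite mean. The kernels are assumed bounded, and the kernels and the sets $\{\tau_t\ge k\}$ are assumed to form Euclidean classes with exponent $V$. We prove a deviation inequality, valid for all $t$ simultaneously, in which the error of each kernel depends only on its own degree. If the degrees are stochastically dominated by a law with upper quantile function $\rho$, then the uniform error based on $n$ observations is at most a constant multiple of
$$\int_0^1\min\Big\{1,\frac{(V+\log(1/u))\,\rho(u)}{n}\Big\}^{1/2}du .$$
For every $n$, $V$ and $\rho$ there is a class for which no estimator has a smaller order of worst-case error. A functional central limit theorem holds when the variables $(\tau_t\log\tau_t)^{1/2}$ are uniformly integrable, and no weaker bound on the laws of the degrees suffices for all such classes. A companion theorem treats unbounded kernels under a summability condition on their tails, and applies to Frees' renewal estimator.

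Keywords: U-process, infinite degree, stopping time, functional central limit theorem, minimax rate.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent with distribution $P$. For a function $h$ of $m\le n$ arguments, the U-statistic is
$$U_nh=\frac1{n!}\sum_\pi h(X_{\pi_1},\dots,X_{\pi_m}),$$
where $\pi$ runs over the permutations of $\{1,\dots,n\}$. Frees (1986, 1989) allowed $m$ to grow with $n$, in order to estimate parameters such as the renewal function that involve the whole sequence. Heilig and Nolan (2001) developed uniform limit theory for collections of these statistics. Their kernels are sums of subkernels,
$$g_{m,t}(x_1,\dots,x_m)=f_{1,t}(x_1)+\dots+f_{m,t}(x_1,\dots,x_m),\qquad t\in T.$$
Their theorems, like the later bounds for U-processes of growing degree, are governed by the number $m$ of arguments.

That number can be a poor description of a kernel. For positive observations, the renewal kernel ignores everything after the partial sums first pass $t$. The outcome of a sequential test, the payoff of a stopping rule and the output of a terminating simulation are of the same kind. In each case a stopping time $\tau_t$ says how many arguments the kernel reads. The U-statistic runs the procedure on every ordering of the sample and averages the results. We ask how accurate it is, uniformly over a class of procedures, in terms of the laws of the $\tau_t$ alone.

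Two standard approaches fall short. Suppose that the tails of the $\tau_t$ are of order $k^{-\alpha}$. Truncating at $m$ and applying the blocking argument of Hoeffding (1963) gives an error of order $(m/n)^{1/2}+m^{-\alpha}$, which never reaches $n^{-1/2}$. Cutting the sample into successive runs of the procedure yields only about $n^\alpha$ runs when $\alpha<1$, and the cuts depend on $t$. In addition, $\sup_t\tau_t$ may be infinite almost surely.

We answer the question for bounded Euclidean classes and arbitrary tails. For tails of order $k^{-\alpha}$, the minimax uniform error has order
$$n^{-1/2}\quad(\alpha>\tfrac12),\qquad n^{-1/2}(\log n)^{3/2}\quad(\alpha=\tfrac12),\qquad (n^{-1}\log n)^{\alpha}\quad(\alpha<\tfrac12).$$
The U-process with $m=n$ attains these rates without knowledge of the tails. The exact threshold for the functional central limit theorem is uniform integrability of $(\tau_t\log\tau_t)^{1/2}$. The logarithm comes from letting the stopping time vary with the kernel.

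The proofs use neither the decoupling inequalities of de la Peña (1992) nor Hoeffding projections of growing order. We split the arguments into blocks of doubling length and treat one block at a time. This bounds the error of each kernel by a U-statistic of its own degree. The same bound can then be applied to that U-statistic, which closes the argument.

Section 2 contains the notation and the theorems, Section 3 gives examples, and Section 4 collects some tools. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2 Notation

We use linear functional notation, write $\mathbb P$ for expectation, and identify sets with their indicators. The observations take values in a measurable space $S$. The index set $T$ is countable, which avoids questions of measurability. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Kernels of random degree** A stopping time is a measurable map $\tau:S^\infty\to\{1,2,\dots,\infty\}$ such that $\{\tau=k\}$ depends only on the first $k$ coordinates. A measurable function $g$ on $S^\infty$ has *degree* $\tau$ if, for each finite $k$, the subkernel $f_k=g\{\tau=k\}$ depends only on the first $k$ coordinates. If $g_t$ has degree $\tau_t$, put
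$$g_{m,t}=\sum_{k\le m}f_{k,t}=g_t\{\tau_t\le m\},\qquad \theta_t=P^\infty g_t .$$
The estimator of $\theta_t$ is $U_ng_{m,t}$. No symmetry is required of the kernels.

For $j\ge0$, let $\mathbb P_jg$ be the function of $2^j-1$ arguments obtained by integrating out all later coordinates. Thus $\mathbb P_0g=P^\infty g$.

We say that the *functional central limit theorem holds* for $U_ng_{m,t}$ if two conditions are met. First, for each $t$ the functions
$$\psi_{J,t}(x)=\sum_{i<2^J}\big[\mathbb P(g_t\mid X_i=x)-\theta_t\big]$$
converge in $L^2(P)$, as $J\to\infty$, to a limit $\psi_t$. Second, $\sqrt n(U_ng_{m,t}-\theta_t)$ converges in distribution in $\ell^\infty(T)$ to a tight centered Gaussian process with covariance $P\psi_s\psi_t$.

**Geometric properties of the function class** Let $V\ge1$. A class $\mathcal H$ with envelope $H$ is *$V$-Euclidean* if its covering numbers satisfy
$$N\big(\varepsilon\,QH,\ L^1(Q),\ \mathcal H\big)\le(e/\varepsilon)^V,\qquad 0<\varepsilon\le1,$$
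for all measures $Q$ with $0<QH<\infty$. This is the definition of Nolan and Pollard (1987), with their two constants merged into one. A class of sets of VC dimension $d\geq1$ is $Cd$-Euclidean for the envelope 1. A totally ordered class of nonnegative functions is 1-Euclidean.

If a Markov kernel is applied to a $V$-Euclidean class and to its envelope, the result is again $V$-Euclidean. In particular, the property survives fixing some arguments, integrating out others, and symmetrizing.

The first three theorems use the following assumption.

**(E)** Each $g_t$ has degree $\tau_t$ and satisfies $|g_t|\le1$. The class $\{g_t:t\in T\}$ and, for every $k$, the class $\{\{\tau_t\ge k\}:t\in T\}$ are $V$-Euclidean for the envelope 1.

**Main Results** The first theorem assumes nothing about the tails of the degrees.

**Theorem 1 (Simultaneous deviation inequality)** *Assume (E). For $x\ge0$ put*
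$$\omega(k)=\min\Big\{1,\frac{(V+x+\log k)\,k}{n}\Big\}^{1/2},\qquad\omega(\infty)=1.$$
*With probability at least $1-e^{-x}$, the following hold for all $t\in T$:*
$$|U_ng_{n,t}-\theta_t|\le C\,U_n\omega(\tau_t),\qquad c\,\mathbb P\omega(\tau_t)\le U_n\omega(\tau_t)\le C\,\mathbb P\omega(\tau_t).$$

Since $\omega(k)=1$ for $k\ge n$, the bound $U_n\omega(\tau_t)$ can be computed from the sample. Taking $x=2\log n$ shows that $\sup_t|U_ng_{n,t}-\theta_t|\to0$ almost surely whenever (E) holds and the $\tau_t$ are tight.

Next, let $\rho:(0,1)\to\{1,2,\dots\}$ be nonincreasing, and identify $\rho$ with its law under Lebesgue measure. We say that $\tau$ is *dominated by* $\rho$ under $P$ if $P^\infty\{\tau\ge k\}\le\mathrm{Leb}\{\rho\ge k\}$ for all $k$. Define
$$R(n,V,\rho)=\int_0^1\min\Big\{1,\frac{(V+\log(1/u))\,\rho(u)}{n}\Big\}^{1/2}du .$$

**Theorem 2 (Minimax rate)**

1. *If (E) holds and every $\tau_t$ is dominated by $\rho$, then*
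$$\mathbb P\sup_t|U_ng_{n,t}-\theta_t|\le C\,R(n,V,\rho).$$
2. *For every $n$, $V$ and $\rho$ there are a class satisfying (E) and a finite family $\mathcal Q$ of distributions with the following properties. Every $\tau_t$ is dominated by $\rho$ under every $Q\in\mathcal Q$, and every estimator $\hat\theta$ based on $n$ observations satisfies*
$$\max_{Q\in\mathcal Q}Q^n\sup_t|\hat\theta_t-Q^\infty g_t|\ge c\,R(n,V,\rho).$$

The rates in the Introduction correspond to fixed $V$ and $\rho(u)=\lceil u^{-1/\alpha}\rceil$.

**Theorem 3 (Functional central limit theorem)**

1. *Assume (E), and suppose that the variables $(\tau_t\log\tau_t)^{1/2}$, $t\in T$, are uniformly integrable. Then the functional central limit theorem holds for $U_ng_{n,t}$. It also holds for $U_ng_{m,t}$ whenever $m\le n$, $m\to\infty$ and $\sqrt n\sup_t\mathbb P\{\tau_t>m\}\to0$.*
2. *Let $\mathcal L$ be any family of laws on the positive integers over which $(k\log k)^{1/2}$ is not uniformly integrable. Then there are a distribution $P$ and a class satisfying (E) with $V=1$ such that each $\tau_t$ is dominated by a member of $\mathcal L$, but $\sqrt n(U_ng_{n,t}-\theta_t)$ has no tight limit in $\ell^\infty(T)$.*

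The last theorem needs neither boundedness nor stopping times. In it, $g_{m,t}$ is any function of $m$ arguments, $g_{0,t}=0$, and $g_t$ is a function on $S^\infty$ with mean $\theta_t$. Envelopes may be infinite on a null set.

**Theorem 4 (General subkernels)** *Suppose that, for each $l\ge0$, the class $\{g_t-g_{l,t}:t\in T\}$ is $V$-Euclidean for an envelope $F_l$, where $F_0\ge F_1\ge\cdots$ and $\mathbb PF_0^2<\infty$. Put*
$$w_l=\mathbb P\Big[\mathbb P(F_l^2\mid X_1,\dots,X_l)^{1/2}\Big].$$
*If $\sum_{l\ge1}l^{-1/2}w_l<\infty$, then the functional central limit theorem holds for $U_ng_{m,t}$ whenever $m\le n$ and $\sqrt n\,\mathbb PF_m\to0$. The choice $m=n$ is always allowed.*

**Comparison of conditions** Suppose that (E) holds and that all the kernels share one stopping time $\tau$. Theorem 4 then applies with $F_l=\{\tau>l\}$, and its condition becomes $\mathbb P\sqrt\tau<\infty$. Now suppose only that the stopping times are dominated by one law $\rho$. Theorem 3 shows that the exact condition is $\int(\rho\log\rho)^{1/2}<\infty$. So the two situations differ, already for $V=1$.

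The converses in Theorems 2 and 3 concern the least favorable class. A particular class may behave better. For a constant degree $m$, the upper bound in Theorem 2 reduces to the familiar $(Vm/n)^{1/2}$.

**Related work** For fixed degree we rely on Nolan and Pollard (1987), Arcones and Giné (1993) and Sherman (1994). For growing but nonrandom degree, Song, Chen and Kato (2019), Ritzwoller and Syrgkanis (2026) and Minsker and Yao (2026) bound the remainder after the first-order projection. Their bounds depend on the number of arguments, and they address a different question from ours.

Schick and Wefelmeyer (2004) use U-statistics of increasing degree to estimate stationary expectations of linear processes. Grübel and Pitts (1993) study the plug-in estimator of the renewal function. Fan and Glynn (2026) prove central limit theorems under Lyapunov conditions for plug-in estimators of infinite-horizon expectations of Markov chains. They also show that plug-in can be inconsistent.

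Several ideas in the proofs have earlier sources. Averaging over disjoint blocks is due to Hoeffding (1963), and Ritzwoller and Syrgkanis use it to obtain a one-sided decoupling. Treating one group of arguments while holding the others fixed is in the spirit of the partial symmetrization of Heilig and Nolan. The condition in Theorem 4 is modeled on that of Maxwell and Woodroofe (2000). The moment of order one half of a stopping time is familiar from Burkholder and Gundy (1970), and from the work of Harvey and Peres (2011) on finitary codes.

## 3 Examples

Write $S_k=X_1+\dots+X_k$. Real indices are restricted to the rationals, and constants in this section may depend on the example.

**Sequential tests** Let $P$ have mean zero and finite positive variance, and fix $a>0$. For $b\ge2$, let $\tau_b$ be the exit time of $S_k$ from $(-a,b)$. Let $g_b$ indicate exit through the upper boundary. The kernels are ordered in $b$, and so are the sets $\{\tau_b\ge k\}$. Hence (E) holds with $V=1$.

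The lower boundary gives $\mathbb P\{\tau_b>k\}\le Ck^{-1/2}$ (Feller, 1971, Chapter XII). The central limit theorem, applied to successive stretches of length $Cb^2$, gives $\mathbb P\{\tau_b>k\}\le Ce^{-ck/b^2}$. By Theorem 1, with probability at least $1-e^{-x}$,
$$|U_ng_{n,b}-\theta_b|\le C\log b\,\Big(\frac{x+\log b}{n}\Big)^{1/2}\qquad\text{for all }b\ge2.$$
Thus the bound is polylogarithmic in $b$, although the test may run for $b^2$ steps.

**Waiting for a better observation** Let $P$ be continuous on the line. Let $\tau_t$ be the first $k\ge2$ for which $|X_k-t|<|X_1-t|$. Then $\mathbb P\{\tau_t>k\}=1/k$. Every degree has infinite mean, and $\sup_t\tau_t=\infty$ almost surely.

Fix $s$ and take $g_t=\{X_{\tau_t}\le s\}$, with $X_\infty=X_1$. The kernels are ordered, because $X_{\tau_t}$ is nondecreasing in $t$. For a given sequence, the values of $t$ with $\tau_t\ge k$ form an interval. The sets $\{\tau_t\ge k\}$ therefore have VC dimension bounded uniformly in $k$. Theorem 3 gives a functional central limit theorem over the whole line.

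**Frees' renewal estimator** Let $P$ have finite positive mean, and take $f_{k,t}=\{S_k\le t\}$ for $0\le t\le t_0$. The tails $\sum_{k>l}f_{k,t}$ are ordered in $t$. They have envelope $F_l=(\Lambda-l)^+$, where $\Lambda$ is the last time at which $S_k\le t_0$.

If $\mathbb P(X_1^-)^{4+\eta}<\infty$ for some $\eta>0$, then $\mathbb P\Lambda^{3+\eta}<\infty$ (Janson, 1986). Consequently
$$w_l\le\|F_l\|_2=O(l^{-(1+\eta)/2}),\qquad \mathbb PF_m=o(m^{-2-\eta}).$$
Theorem 4 gives the functional central limit theorem for $n^{1/(4+2\eta)}\le m\le n$. Heilig and Nolan assumed a finite variance and a moment of order $5+\eta$ for $X_1^-$.

**Comments** Theorem 1 gives a way to choose among sequential procedures. Suppose that $\hat t$ maximizes $U_ng_{n,t}-CU_n\omega(\tau_t)$, with $C$ as in the theorem. Then, with probability at least $1-e^{-x}$,
$$\theta_{\hat t}\ge\sup_t\,[\theta_t-2C^2\,\mathbb P\omega(\tau_t)].$$
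Procedures with very heavy tails can be left in the class without weakening the guarantee for the others.

## 4 Preliminaries

**Lemma 5 (Maximal inequalities)** *Let $\mu_N$ be the empirical measure of $N$ independent observations from $\mu$. Let $\mathcal H$ be countable and $V$-Euclidean for the envelope $H$, and put $\xi=\sup_{\mathcal H}|\mu_Nh-\mu h|$.*

1. *$\mathbb P\xi\le C(V\mu H^2/N)^{1/2}$.*
2. *If $H=1$ and $\lambda\ge V$, then $\mathbb P\big(\xi-C(\lambda/N)^{1/2}\big)^+\le CN^{-1/2}e^{-\lambda}$.*
3. *If $H=1$ and $\sup_{\mathcal H}\mu h^2\le\delta^2\le1$, then*
$$\mathbb P\xi\le C\delta\Big(\frac{V\log(e/\delta)}N\Big)^{1/2}+\frac{CV\log(e/\delta)}N .$$

These are standard. Applying the Euclidean property to the measure $H\,dQ$ bounds the $L^2(Q)$ covering numbers by $(2e/\varepsilon^2)^V$. Part 1 then follows from Theorem 2.14.1 of van der Vaart and Wellner (1996), and part 3 from Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). For part 2, integrate the bounded-differences inequality $\mathbb P\{\xi>\mathbb P\xi+s\}\le e^{-Ns^2/2}$.

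**Lemma 6 (Averaging)** *Let $B(h)$ be the average of $h$ over a fixed list of tuples from $X_1,\dots,X_n$, with no index repeated within a tuple. Then $U_nh$ is the average of $B(h)$ over all permutations of the sample. In particular, $\mathbb P\sup_h|U_nh|\le\mathbb P\sup_h|B(h)|$.*

This holds because each tuple, after a uniform permutation, is a uniform tuple of distinct indices. The next two lemmas are proved in the Appendix.

**Lemma 7 (Approximation)** *Let $\{g_t\}$ be Euclidean for a square-integrable envelope. If*
$$\lim_{J\to\infty}\limsup_{n\to\infty}\sqrt n\,\mathbb P\sup_t|U_ng_{m(n),t}-U_n\mathbb P_Jg_t|=0,$$
*then the functional central limit theorem holds for $U_ng_{m(n),t}$.*

**Lemma 8 (Sine kernel)** *Let $k\ge1$ and $0<\eta\sqrt k\le1/2$. There is a function $\Gamma$ on $[-k,k]$, with $\Gamma(0)=0$ and $\Gamma'\ge\eta/(8\sqrt k)$, that has the following property. If $\sigma_1,\dots,\sigma_k$ are independent signs, each with mean $\eta$ or $-\eta$, and their means add up to $\eta l$, then*
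$$\mathbb P\sin\Big(k^{-1/2}\sum_i\sigma_i\Big)=\Gamma(l).$$

## 5 Dyadic block technique

The $j$th block consists of the $2^j$ coordinates $2^j,\dots,2^{j+1}-1$. Put
$$d_jh=\mathbb P_{j+1}h-\mathbb P_jh .$$
If $2^{j+1}\le n$, let $Y$ be the first $2^j-1$ observations. Let $Z_1,\dots,Z_N$ be disjoint strings of length $2^j$ taken from the remaining observations, where $N=\lfloor n/2^{j+1}\rfloor\ge n/2^{j+2}$. Write $\mu_N$ for the empirical measure of these strings and $\mu=P^{2^j}$. Then
$$\frac1N\sum_{i\le N}d_jh(Y,Z_i)=(\mu_N-\mu)\,\mathbb P_{j+1}h(Y,\cdot).\tag{1}$$
Given $Y$, this is an ordinary empirical process. By Lemma 6, its average over permutations is $U_nd_jh$.

For Lemmas 9 and 10, assume (E). Call a class $\{h_t\}$ *admissible* if it is $V$-Euclidean for the envelope 1 and each $h_t$ has degree $\tau_t$. The class $\{g_t\}$ is admissible, and so is $\{\{\tau_t\ge k\}:t\in T\}$ for each $k$. Write
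$$p_{j,t}=\mathbb P\{\tau_t\ge2^j\},\qquad\hat p_{j,t}=U_n\{\tau_t\ge2^j\}.$$

**Lemma 9 (One block)** *There is an absolute constant $A\ge1$ with the following property. Let $\{h_t\}$ be admissible, $2^{j+1}\le n$, $\lambda\ge V$ and $a=(\lambda2^j/n)^{1/2}$. Then there is a random variable $D\ge0$ with $\mathbb PD\le Cae^{-\lambda}$ such that*
$$|U_nd_jh_t|\le Aa\,\hat p_{j,t}+D\qquad\text{for all }t.$$

**Proof.** Let $\xi$ be the supremum over $t$ of the absolute value of (1), with $h=h_t$. The event $\{\tau_t\ge2^j\}$ is determined by $Y$. Off this event $h_t(Y,\cdot)$ is constant, so (1) vanishes. For all $t$, therefore,
$$\Big|\frac1N\sum_{i\le N}d_jh_t(Y,Z_i)\Big|\le\xi\,\{\tau_t\ge2^j\}\le Aa\,\{\tau_t\ge2^j\}+(\xi-Aa)^+ .$$
Given $Y$, the functions $\mathbb P_{j+1}h_t(Y,\cdot)$ are $V$-Euclidean for the envelope 1. Also $(\lambda/N)^{1/2}\le2a$. Lemma 5(2) gives $\mathbb P(\xi-Aa)^+\le Cae^{-\lambda}$ for a suitable $A$.

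Now average the displayed inequality over the permutations of the sample. Take $D$ to be the average of $(\xi-Aa)^+$. □

The bound involves the random quantities $\hat p_{j,t}$. They are themselves U-statistics of admissible kernels, so Lemma 9 applies to them as well.

Fix a sequence $V\le\lambda_0\le\lambda_1\le\dots\le\infty$ and put
$$a_j=(\lambda_j2^j/n)^{1/2},\qquad b_j=\min(1,a_j),\qquad K=\min\{j:a_j>1/(8A)\}.$$
For $j<K$ we have $2^{j+1}\le n$. Since $a_{j+1}\ge\sqrt2\,a_j$,
$$\sum_{j<K}a_j\le\frac1{2A},\qquad\qquad\sum_{j\le i}b_j\le5b_i\quad(i\le K).\tag{2}$$
For $0\le J\le K$ define
$$\tilde p_{j,t}=U_n\mathbb P_J\{\tau_t\ge2^j\},\qquad\hat r_t=\sum_{j=J}^Kb_j\hat p_{j,t},\qquad\tilde r_t=\sum_{j=J}^Kb_j\tilde p_{j,t},\qquad\Delta_J=\sum_{J\le j<K}a_je^{-\lambda_j}.$$
When $J=0$, $\tilde p_{j,t}$ is simply $p_{j,t}$.

**Lemma 10 (Self-bounding inequality)** *Let $\{h_t\}$ be admissible and put $h_{n,t}=h_t\{\tau_t\le n\}$. There is a random variable $D\ge0$ with $\mathbb PD\le C\Delta_J$ such that, for all $t$,*
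$$|U_nh_{n,t}-U_n\mathbb P_Jh_t|\le C\hat r_t+D,\qquad\hat r_t\le C\tilde r_t+D,\qquad\tilde r_t\le C\hat r_t+D.$$

**Proof.** Put $H_t=\sum_{J\le j<K}a_j\hat p_{j,t}$, so that $H_t\le\hat r_t$. Summing Lemma 9 over $J\le j<K$ gives
$$|U_n\mathbb P_Kh_t-U_n\mathbb P_Jh_t|\le AH_t+D',\qquad\mathbb PD'\le C\Delta_J.\tag{3}$$
On $\{\tau_t<2^K\}$, both $h_{n,t}$ and $\mathbb P_Kh_t$ equal $h_t$. Hence
$$|U_nh_{n,t}-U_n\mathbb P_Kh_t|\le2\hat p_{K,t}\le16A\hat r_t .$$
This proves the first inequality.

For $J\le k\le K$, the kernel $\{\tau_t\ge2^k\}$ is unchanged by $\mathbb P_K$. Applying (3) to this class gives
$$|\hat p_{k,t}-\tilde p_{k,t}|\le AH_t+D_k,\qquad\mathbb PD_k\le C\Delta_J.\tag{4}$$
Put $D''=\sum_{k=J}^Kb_kD_k$. Since $\sum_{k\le K}b_k\le2$, we have $\mathbb PD''\le C\Delta_J$.

Multiply (4) by $a_k$ and sum over $J\le k<K$. By (2),
$$H_t\le\tilde r_t+\tfrac12H_t+D'',$$
so that $H_t\le2\tilde r_t+2D''$. Next multiply (4) by $b_k$ and sum over $J\le k\le K$. This gives
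$$|\hat r_t-\tilde r_t|\le2AH_t+D''.$$
The two upper bounds on $H_t$ now yield the second and third inequalities, with $D=D'+(4A+1)D''$. □

**Proof of Theorem 1.** Take $J=0$ and $\lambda_j=V+x+j$. If $K=0$, then $\Delta_0=0$. Otherwise
$$\Delta_0\le a_0e^{-x}\sum_{j\ge0}(j+1)^{1/2}2^{j/2}e^{-j}\le Cb_0e^{-x}.$$
By Markov's inequality, $D\le Cb_0$ with probability at least $1-e^{-x}$. Since $p_{0,t}=\hat p_{0,t}=1$, we have $b_0\le\min(\hat r_t,\tilde r_t)$. On that event, $D$ can therefore be absorbed in all three inequalities of Lemma 10.

It remains to show that
$$c\,\omega(k)\le\sum_{j\le K}b_j\{k\ge2^j\}\le C\omega(k),\qquad1\le k\le\infty,$$
for then $\hat r_t$ is comparable to $U_n\omega(\tau_t)$ and $\tilde r_t$ is comparable to $\mathbb P\omega(\tau_t)$. Let $i$ be the largest $j\le K$ with $2^j\le k$. By (2), the sum lies between $b_i$ and $5b_i$, and clearly $b_i\le C\omega(k)$. If $i=K$, then $b_i\ge1/(8A)\ge\omega(k)/(8A)$. If $i<K$, then $k<2^{i+1}$, and so $\omega(k)\le2a_i=2b_i$. □

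**Proof of Theorem 2(1).** Put $q_j=\mathrm{Leb}\{\rho\ge2^j\}$, and take $J=0$ and $\lambda_j=V+\log(1/q_j)$. Both $\sup_t\tilde r_t$ and $\Delta_0$ are at most $\sum_{j\le K}b_jq_j$. By Lemma 10,
$$\mathbb P\sup_t|U_ng_{n,t}-\theta_t|\le C\sum_{j\le K}b_jq_j=C\int_0^1\sum_{j\le K}b_j\{u<q_j\}\,du .$$
Fix $u$, and let $i$ be the largest $j\le K$ with $u<q_j$. By (2), the integrand is at most $5b_i$. Moreover $2^i\le\rho(u)$ and $\lambda_i\le V+\log(1/u)$. Thus $b_i$ is at most the integrand of $R(n,V,\rho)$. □

**Proof of Theorem 3(1).** Take $\lambda_j=V+j$. Fix $J$ and let $n\to\infty$, so that $K\to\infty$. Uniform integrability gives
$$\delta_J:=\sup_t\sum_{j\ge J}\big((j+1)2^j\big)^{1/2}\big(p_{j,t}+e^{-j}\big)\longrightarrow0\qquad(J\to\infty).$$
Define
$$e_n(k)=\sqrt n\,\mathbb P\sup_t\big|U_n\mathbb P_J\{\tau_t\ge k\}-\mathbb P\{\tau_t\ge k\}\big|.$$
The kernels appearing here have fewer than $2^J$ arguments and are $V$-Euclidean for the envelope 1. Their second moments are at most $\sup_t\mathbb P\{\tau_t\ge k\}$, which tends to zero as $k\to\infty$.

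Apply Lemma 6 with $\lfloor n/2^J\rfloor$ disjoint strings. Lemma 5(1) shows that $e_n(k)$ is bounded over $n\ge2^J$ and $k\ge1$. Lemma 5(3) shows that $e_n(k)\to0$ as $n$ and $k$ both tend to infinity. Since $\sum_{j\le K}b_j\le2$, and $b_j\to0$ for each fixed $j$, it follows that
$$\sum_{j\le K}b_j\,e_n(2^j)\to0 .$$
Therefore $\sqrt n\,\mathbb P\sup_t\tilde r_t\le\sqrt V\delta_J+o(1)$. Also $\sqrt n\,\Delta_J\le\sqrt V\delta_J$. Lemma 10 now gives
$$\sqrt n\,\mathbb P\sup_t|U_nh_{n,t}-U_n\mathbb P_Jh_t|\le C\sqrt V\delta_J+o(1),\tag{5}$$
uniformly over admissible classes. With $h_t=g_t$, Lemma 7 proves the assertion for $m=n$.

For general $m$, take $h_t=\{\tau_t>m\}$. Then $|g_{n,t}-g_{m,t}|\le h_{n,t}$, and (5) gives
$$\sqrt n\,\mathbb P\sup_t|U_ng_{n,t}-U_ng_{m,t}|\le C\sqrt V\delta_J+o(1)+e_n(m+1)+\sqrt n\sup_t\mathbb P\{\tau_t>m\}.$$
Let $n\to\infty$ and then $J\to\infty$. The left side tends to zero, which completes the proof. □

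**Proof of Theorem 4.** By Jensen's inequality, $w_l$ is nonincreasing and $\mathbb PF_l\le w_l$. The hypothesis therefore gives $\sum_j2^{j/2}w_{2^j-1}<\infty$ and $\sqrt n\,w_n\to0$. In particular, $m=n$ is allowed.

Let $l=2^j-1$ with $2^{j+1}\le n$. Then $d_jg_t=d_j(g_t-g_{l,t})$. Given $Y$, the functions $\mathbb P_{j+1}(g_t-g_{l,t})(Y,\cdot)$ are $V$-Euclidean for the envelope $\mathbb P_{j+1}F_l(Y,\cdot)$. The second moment of this envelope is at most $\mathbb P_jF_l^2(Y)$. By (1), Lemma 5(1) and Lemma 6,
$$\mathbb P\sup_t|U_nd_jg_t|\le C(V2^j/n)^{1/2}\,w_{2^j-1}.$$
Now choose $K$ with $2^K\le n<2^{K+1}$. We have
$$|g_{m,t}-\mathbb P_Kg_t|\le F_m+F_{2^K-1}+\mathbb P_KF_{2^K-1}.$$
Hence, for $J\le K$,
$$\sqrt n\,\mathbb P\sup_t|U_ng_{m,t}-U_n\mathbb P_Jg_t|\le\sqrt n\,\mathbb PF_m+C\sqrt V\sum_{j\ge J}2^{j/2}w_{2^j-1}.$$
Lemma 7 applies. □

## 6 Lower bounds

In this section an observation $x$ consists of a number $u(x)\in(0,1)$ and a countable family of signs $\sigma_\alpha(x)$. Under $P$, these are independent and uniformly distributed. Every degree will be a function of $u(X_1)$. The alternatives to $P$ bias only the signs, so they leave the laws of the degrees unchanged.

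**A class indexed by a tree** For $i\ge2$ put
$$M_i=2^{2^i},\qquad I_i=(M_{i+1}^{-3},M_i^{-3}].$$
The intervals $I_i$ partition $(0,2^{-12}]$, and
$$\log(1/u)\le6\log M_i\qquad(u\in I_i).\tag{6}$$

Let $L$ be a finite set of consecutive levels $i\ge2$. Form a rooted tree whose successive generations are labeled by the members of $L$. Each node of the generation preceding level $i$ has $M_i$ children. A leaf is thus a sequence $t=(t_i)_{i\in L}$ with $1\le t_i\le M_i$.

There are fewer than $M_i^2$ nodes at level $i$, and $\sum_iM_i^2\,\mathrm{Leb}(I_i)<1$. We can therefore assign to each node $v$ at level $i$ a translate $A_v\subset(0,1)$ of $I_i$, with all these translates disjoint.

Let $\kappa$ be an integer-valued function on $\bigcup_{i\in L}I_i$ with $0\le\kappa\le\rho-1$. Transfer it to each $A_v$ by the translation. Suppose that $u(x_1)\in A_v$, where $v$ is at level $i$ and is child number $y$ of its parent. With $\kappa=\kappa(u(x_1))$, put
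$$h(x_1,x_2,\dots)=\sin\Big(\kappa^{-1/2}\sum_{l=2}^{\kappa+1}\sigma_{i,y}(x_l)\Big),$$
and let $h=0$ if $\kappa=0$. Let $B_t$ be the union of the $A_v$ along the path to $t$, and define
$$g_t=h\,\{u(x_1)\in B_t\},\qquad\tau_t=1+\kappa\,\{u(x_1)\in B_t\}.$$
The path to $t$ contains one translate of each $I_i$, $i\in L$. Hence $\tau_t$ is dominated by $\rho$.

This class satisfies (E) with $V=1$. To see this, fix a probability measure $Q$ on sequences. Give the edge leading to $v$ the length $Q\{u(x_1)\in A_v\}$. The tree then has total length at most 1. The $L^1(Q)$ distance between $g_s$ and $g_t$ is at most the tree distance between $s$ and $t$. The same is true of $\{\tau_s\ge k\}$ and $\{\tau_t\ge k\}$.

If two or more nodes are at mutual distances greater than $\varepsilon$, then their balls of radius $\varepsilon/2$ are disjoint, and each ball has length at least $\varepsilon/2$. The covering number is therefore at most $2/\varepsilon$. The argument is unchanged if several trees, with disjoint sets of levels, are joined at the root.

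**Proof of Theorem 2(2).** We construct two classes. The first accounts for $V$ and the second for the logarithm. Write
$$R_1=\int_0^1\min\{1,V\rho(u)/n\}^{1/2}du\ \ge\ n^{-1/2}.$$

*First class.* Let $d=\min(\lfloor V\rfloor,n)$, $\tau=\rho(u(X_1))$ and $\kappa=\min(\tau,\lfloor n/d\rfloor)$. For $t\in\{-1,1\}^d$ put
$$g_t=\sin\Big((d\kappa)^{-1/2}\sum_{l\le\kappa}\sum_{v\le d}t_v\sigma_v(x_l)\Big).$$
These $2^d$ kernels all have degree $\tau$, so (E) holds. Let $Q_t$ have density $\prod_v(1+\eta t_v\sigma_v)$ with respect to $P$, where $\eta=1/(2\sqrt n)$.

Suppose that $s$ and $t$ differ in $\ell$ coordinates. Apply Lemma 8 conditionally on $\kappa$, with $k=d\kappa\le n$. The two relevant values of $l$ differ by $2\ell\kappa$, so
$$Q_t^\infty g_t-Q_s^\infty g_t\ge\frac{\ell\,\mathbb P\sqrt\kappa}{8\sqrt{nd}}.\tag{7}$$
When $\ell=1$, the Hellinger affinity of $Q_s^n$ and $Q_t^n$ is $(1-\eta^2)^{n/2}$. Their total variation distance is therefore at most $\eta\sqrt n=1/2$.

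Given an estimator $\hat\theta$, let $\hat t$ be the index whose parameter vector $(Q_{\hat t}^\infty g_s)_s$ is nearest to $\hat\theta$ in the supremum norm. We now use Assouad's argument (Yu, 1997). Under a uniform prior on $t$, each coordinate of $\hat t$ is wrong with probability at least $1/4$. By (7) and the triangle inequality, the maximal risk is at least
$$\tfrac1{64}\,\mathbb P(d\kappa/n)^{1/2}\ge cR_1 .$$

*Second class.* Use the tree with levels $L=\{i\ge2:\log M_i\le n\}$. On $I_i$, take
$$\kappa=\min(\rho-1,\lfloor n/\log M_i\rfloor).$$
Let $Q_t$ have density $\prod_{i\in L}(1+\eta_i\sigma_{i,t_i})$, where $\eta_i=\frac14(\log M_i/n)^{1/2}$. A sum of unbiased signs is symmetric, so
$$Q_t^\infty g_s=\sum_{i\in L}\gamma_i\{s_i=t_i\}$$
for certain constants $\gamma_i$. By Lemma 8 and (6),
$$\gamma_i\ge\frac{\eta_i}8\int_{I_i}\sqrt\kappa\,du\ge c\int_{I_i}\min\Big\{1,\frac{(\rho(u)-1)\log(1/u)}n\Big\}^{1/2}du .$$

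Give $t$ the uniform prior. Only the signs $\sigma_{i,y}$, $1\le y\le M_i$, carry information about $t_i$. For each value of $t_i$, the Kullback–Leibler divergence of their law from the unbiased law is at most $n\eta_i^2=(\log M_i)/16$. Since $M_i\ge16$, Fano's inequality (Yu, 1997) shows that any estimator of $t_i$ is wrong with probability at least $1/2$.

With $\hat t$ chosen as before,
$$2\sup_s|\hat\theta_s-Q_t^\infty g_s|\ge Q_t^\infty g_t-Q_{\hat t}^\infty g_t=\sum_{i\in L}\gamma_i\{\hat t_i\ne t_i\}.$$
The maximal risk is therefore at least $\frac14\sum_i\gamma_i$.

*Conclusion.* We have
$$R(n,V,\rho)\le R_1+\int_0^1\min\{1,\rho(u)\log(1/u)/n\}^{1/2}du .$$
In the last integral, the range $u>2^{-12}$ contributes at most $3R_1$. The intervals $I_i$ with $i\notin L$ have total length at most $e^{-3n}$. On the remaining intervals, replacing $\rho$ by $\rho-1$ costs at most $Cn^{-1/2}$. Hence
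$$R(n,V,\rho)\le C\Big(R_1+\sum_{i\in L}\gamma_i\Big),$$
and one of the two classes has the required property. □

**Proof of Theorem 3(2).** Represent the members of $\mathcal L$ by nonincreasing functions $\rho$, and put
$$\phi(\delta)=\sup_{\rho\in\mathcal L}\int_0^\delta\big(\rho(u)\log(1/u)\big)^{1/2}du .$$
Suppose that $\delta\le1/e$ and $\phi(\delta)\le1$. Monotonicity then gives $\rho(u)\le u^{-2}$ for $u\le\delta$, and so
$$\int(\rho\log\rho)^{1/2}\{\rho>\delta^{-2}\}\le\sqrt2\,\phi(\delta).$$
Since uniform integrability fails, $\phi(\delta)$ cannot tend to zero as $\delta\to0$.

We can therefore find $\varepsilon>0$, laws $\rho_1,\rho_2,\dots$ in $\mathcal L$, and disjoint finite sets $L_1,L_2,\dots$ of consecutive levels, such that
$$\sum_{i\in L_s}\int_{I_i}\big((\rho_s(u)-1)\log(1/u)\big)^{1/2}du\ge\varepsilon\qquad\text{for every }s.\tag{8}$$
Here $\rho_s$ can be replaced by $\rho_s-1$ because $\int_0^\delta(\log(1/u))^{1/2}du\to0$.

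For each $s$, build the tree with levels $L_s$ and $\kappa=\rho_s-1$, and let $T_s$ be its set of leaves. Join the trees at the root, and give the root the zero kernel of degree 1. Let $T$ consist of the root and all the leaves. Then (E) holds with $V=1$, and each degree is dominated by a member of $\mathcal L$.

Each kernel has bounded degree and mean zero. For $t\in T_s$, direct calculation gives
$$\psi_t=\sum_{i\in L_s}\beta_i\sigma_{i,t_i},\qquad\beta_i=\int_{I_i}\kappa\,\sin(\kappa^{-1/2})\cos^{\kappa-1}(\kappa^{-1/2})\,du\ge\frac14\int_{I_i}\sqrt\kappa\,du,$$
where the integrand is read as zero when $\kappa=0$. By the central limit theorem of Hoeffding (1948), the finite-dimensional distributions of $\sqrt n\,U_ng_{n,t}$ converge to those of
$$G_t=\sum_{i\in L_s}\beta_iG_{i,t_i},$$
where the $G_{i,y}$ are independent standard normal variables. The expected maximum of $M_i$ such variables is at least $c(\log M_i)^{1/2}$. By (6) and (8),
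$$\mathbb P\max_{t\in T_s}G_t\ge c\sum_{i\in L_s}\beta_i(\log M_i)^{1/2}\ge c\varepsilon\qquad\text{for every }s.\tag{9}$$

Suppose that $G$ had a tight version in $\ell^\infty(T)$. Then $T$ would be totally bounded in the standard deviation pseudometric, and almost all paths would be uniformly continuous (van der Vaart and Wellner, 1996, Example 1.5.10).

Different trees are independent. Total boundedness therefore forces $v_s=\sum_{i\in L_s}\beta_i^2\to0$. Continuity at the root then gives $\max_{T_s}G_t\to0$ almost surely. By Gaussian concentration, the mean and the median of this maximum differ by at most $C\sqrt{v_s}$. Thus the mean tends to zero, contradicting (9). □

## 7 Appendix

**Proof of Lemma 7.** Put
$$W_n(t)=\sqrt n(U_ng_{m(n),t}-\theta_t),\qquad W_{n,J}(t)=\sqrt n(U_n\mathbb P_Jg_t-\theta_t).$$
For fixed $J$, the symmetrized kernels $\mathbb P_Jg_t$ have fixed degree and are Euclidean for a square-integrable envelope. For such a class the first-order projections form a Donsker class, and the remainder is $O_{\mathbb P}(1/n)$ uniformly (Sherman, 1994; see also Arcones and Giné, 1993). Thus $W_{n,J}$ is asymptotically tight, and
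$$W_{n,J}(t)=n^{-1/2}\sum_{i\le n}\psi_{J,t}(X_i)+o_{\mathbb P}(1).$$

The difference $W_{n,J}(t)-W_{n,J'}(t)$ is asymptotically normal with variance $P(\psi_{J,t}-\psi_{J',t})^2$. The hypothesis and Fatou's lemma show that $\psi_{J,t}$ is a Cauchy sequence in $L^2(P)$. Using the hypothesis again, we obtain
$$W_n(t)=n^{-1/2}\sum_{i\le n}\psi_t(X_i)+o_{\mathbb P}(1)$$
for each $t$. This gives the finite-dimensional limits.

Finally, the oscillation of $W_n$ over any subset of $T$ exceeds that of $W_{n,J}$ by at most $2\sup_t|W_n(t)-W_{n,J}(t)|$. The finite-partition criterion for asymptotic tightness (van der Vaart and Wellner, 1996, Theorem 1.5.6) therefore passes from the $W_{n,J}$ to $W_n$. □

**Proof of Lemma 8.** Put $a=k^{-1/2}$. A sign $\sigma$ with mean $\pm\eta$ satisfies
$$\mathbb Pe^{\mathrm ia\sigma}=\cos a\pm\mathrm i\eta\sin a=r\,e^{\pm\mathrm i\beta},$$
where $r\ge\cos a$ and $\beta=\arctan(\eta\tan a)$. We may therefore take $\Gamma(l)=r^k\sin(\beta l)$.

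Now $r^k\ge(1-1/(2k))^k\ge1/2$ and $\eta a/2\le\beta\le2\eta a$. For $|l|\le k$ we have $|\beta l|\le2\eta\sqrt k\le1$. Hence
$$\Gamma'(l)\ge\tfrac12\beta\cos1\ge\eta a/8 .\qquad\square$$
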